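# Random costs convexify mixed-integer recourse models with many independent blocks and few linking constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for convex approximations of mixed-integer recourse models rely on a dispersed right-hand side. We show that random second-stage costs can take over this role in large models. Our second stage consists of $n$ blocks, each with finitely many options, linked by constraints whose violation is penalized linearly. We assume that the block costs are independent and spread over the range of dual prices, that the constraint coefficients satisfy an arithmetic non-degeneracy condition, and that $n$ exceeds a fixed polynomial in the other model parameters. The right-hand side is arbitrary and may be deterministic. For integer coefficients and integer tenders, the recourse function is within $\exp(-n^{1/6})$ of a convex function, and on a central range of integer right-hand sides the expected value function equals its convex envelope. For typical real coefficients, twice this bound holds for all real tenders. These results come from averaging over the costs: convexifying each scenario separately can cause an error of order $1/n$.

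## 1. Introduction

In a two-stage mixed-integer recourse (MIR) model, a decision is made before the data are known and is later corrected by actions that are partly discrete. The expected cost of the correction is generally a non-convex function of the first decision, which puts the model beyond the reach of convex optimization.

Randomness can remove much of this non-convexity. For simple integer recourse, Klein Haneveld et al. [7] characterize the right-hand side densities for which the model is convex. For general MIR models, the convex approximations in [10, 13] have errors bounded by total variations of the conditional densities of the right-hand side $h$. Kryeziu [8] gives related variation bounds on bounded boxes, and [12] covers discrete distributions for simple integer recourse. In all this work the convexifying effect comes from $h$.

Van Beesten and Romeijnders [11] study the role of a random cost vector $q$. Their bounds depend on $q$ only through $\mathbb E\|q\|_1$, and they observe no convexifying effect of its dispersion. They also ask for error bounds when some components of $h$ are deterministic or fully dependent. Such components are common, since every binary variable or assignment constraint contributes one. We show that, for a class of large models, dispersed costs do convexify and no randomness in $h$ is needed.

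We consider the model
$$
\min_{x\in X}\{b^\top x+Q(x)\},\qquad Q(x):=\mathbb E\big[v^q(h-Tx)\big],
$$
with integrable data $(q,T,h)$ and value function
$$
v^q(s):=\min\Big\{\sum_{j=1}^n q_j(a_j)+p\Big(s-\sum_{j=1}^n a_j\Big)\ \Big|\ a_j\in A_j\Big\},\quad s\in\mathbb R^m. \tag{1}
$$
Block $j$ selects an *option* from a finite set $A_j\subset\mathbb R^m$ at a random cost $q_j(a_j)$. Continuous slack variables absorb the residual at cost
$$
p(t):=\max_{\lambda\in\Lambda}\lambda^\top t,\qquad \Lambda:=\prod_{i=1}^m[l_i,u_i].
$$
Taking $A_j=\{0,W_j\}$ gives binary recourse with columns $W_j$. Larger sets $A_j$ model assignment and multiple-choice constraints. The vector $Tx$ is called the *tender*.

We make two main contributions, both under Assumption 1 below. First, we derive a uniform error bound that holds for every distribution of $h$ (Theorem 2). It is smaller than every power of $1/n$ for integer coefficients and tenders, and for typical real coefficients and arbitrary tenders. Second, for integer data we show that the error is exactly zero on a central range of right-hand sides (Theorem 3). To our knowledge, these are the first results of this kind that rest on random costs alone. Along the way we bound the error of the LP-relaxation (Theorem 1).

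Let $G:=\mathbb Z^{m_1}\times\mathbb R^{m_2}$, where $m_1+m_2=m$, and let $\Theta(R):=[-\frac12,\frac12]^{m_1}\times[-R,R]^{m_2}$. We write $|\cdot|$ for the Euclidean norm and $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$. The *net cost* of option $a$ at price $\lambda$ is $r_j(a,\lambda):=q_j(a)-\lambda^\top a$. Let $\zeta$ be a random vector consisting of $(T,h)$ and any common cost factors.

**Assumption 1.** There are numbers $M\ge2$ and $R\ge 2n$ (with $R=\infty$ if $m_2=0$), a set $J$ of blocks, and options $a_j^0,a_j^1\in A_j$ with differences $d_j:=a_j^1-a_j^0$, $j\in J$, such that the following hold.

- **(a)** We have $m\le M$, $u_i-l_i\ge1/M$, and $|\lambda|\le M$ on $\Lambda$. Each $A_j$ is a subset of $G$ with between $2$ and $M$ elements, all of norm at most $M$.
- **(b)** Given $\zeta$, the vectors $q_1,\dots,q_n$ are independent. For all but at most $M$ blocks, every difference $q_j(a)-q_j(a')$, $a\ne a'$, has a conditional density bounded by $M$.
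- **(c)** Given $\zeta$, for all $j\in J$, $\lambda\in\Lambda$ and intervals $I\subseteq[-1/M,1/M]$, the following event has probability at least $|I|/M$: we have $r_j(a_j^1,\lambda)-r_j(a_j^0,\lambda)\in I$, and the net cost of every other option exceeds both by at least $1/M$.
- **(d)** $\sum_{j\in J}\langle\theta^\top d_j\rangle^2\ge (n/M)\min\{|\theta|^2,1\}$ for all $\theta\in\Theta(R)$.
- **(e)** $n\ge M^\kappa$, where $\kappa$ is a sufficiently large absolute constant.

Parts (b) and (c) express that the costs are dispersed. For binary recourse they say that the density of $q_j$ is at most $M$ everywhere, and at least $1/M$ within distance $1/M$ of $\{\lambda^\top W_j:\lambda\in\Lambda\}$. Part (d) is a condition of the type used by Halász [6]. It prevents the $d_j$ from concentrating near a proper closed subgroup of $G$, down to resolution $1/R$ in the real rows. Part (e) allows the number of linking constraints to grow as a small power of $n$.

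Section 2 defines the approximations and explains why scenario-wise arguments do not suffice. Section 3 studies the value function approximation error. Section 4 derives the error bounds, and Section 5 concludes.

## 2. Problem definition

Except in statements about $Q$, we condition on $\zeta$ and suppress it. We write $v=v^q$ and $V(s):=\mathbb E[v(s)]$.

The letter $C$ denotes a power of $M$ with a positive absolute exponent, and $c$ denotes the reciprocal of such a power. Both may change between occurrences. The constant $\kappa$ is chosen last, so that $C\log^2n\le n^{0.001}$ for each of the finitely many $C$ that occur.

### 2.1. Convex approximations

Put $\varphi_j(\lambda):=-\min_a r_j(a,\lambda)$. For any options $a_j$ with residual $t=s-\sum_ja_j$, the objective in (1) equals
$$
\Big[\lambda^\top s-\sum_j\varphi_j(\lambda)\Big]+\sum_j\big[r_j(a_j,\lambda)+\varphi_j(\lambda)\big]+\big[p(t)-\lambda^\top t\big]. \tag{2}
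$$
We call the last two terms the *block excess* and the *penalty excess*. Both are non-negative for $\lambda\in\Lambda$.

**Definition 1.** The *LP-relaxation* is
$$
v_{\rm LP}(s):=\max_{\lambda\in\Lambda}\Big\{\lambda^\top s-\sum_j\varphi_j(\lambda)\Big\},\qquad Q_{\rm LP}(x):=\mathbb E[v_{\rm LP}(h-Tx)].
$$

By duality, $v_{\rm LP}$ is the optimal value when blocks may use convex combinations of their options. It is the largest convex function that lies below $v$ on $G$. The second approximation convexifies after taking expectations.

**Definition 2.** The *convex envelope* of $Q$ on $X$ is
$$
\hat Q(x):=\inf\{\mathbb E[Q(Z)]\mid Z\text{ is finitely supported in }X,\ \mathbb E[Z]=x\},\quad x\in\operatorname{conv}X.
$$

The function $\hat Q$ is convex, and $Q_{\rm LP}\le\hat Q\le Q$ on $X$.

### 2.2. Error bounds

The classical bound for block-structured problems is the Shapley–Folkman estimate; see [1].

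**Lemma 1.** *For all $q$ and $s$, we have $0\le v(s)-v_{\rm LP}(s)\le4M^3$. This remains true if any set of blocks is deleted.*

*Proof.* A basic optimal solution of the relaxation mixes options in at most $m$ blocks. At an optimal $\lambda$, its options and its residual have zero excess. Selecting one of the used options in each mixed block changes the residual by at most $2Mm$. The penalty excess is $2M$-Lipschitz, so (2) gives the result. ∎

For binary programs with a *random* constraint matrix, integrality gaps of order $\log^2n/n$ are known [2, 3, 4]. In another direction, Eisenbrand and Rothvoss [5] describe integer hulls affinely in the right-hand side on each residue class of a sparse lattice. This gives convexity within each class, but not across classes.

The next example shows that no estimate of the integrality gap can give an error below order $1/n$. It also shows why tenders must be restricted to $G$.

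**Example 1.** Let $m=1$, $p(t)=|t|$ and $A_j=\{0,W_j\}$, with $n$ even. Let the unit costs $q_j/W_j$ be independent and uniform on $[-2,2]$.

First let half of the $W_j$ equal $1$ and the others equal $2$. Then Assumption 1 holds with $G=\mathbb Z$ for large $n$. With probability at least $1/8$, a given item of size 2 has a unit cost $\lambda\in[-\frac12,\frac12]$ with no other unit cost within $1/n$. In that case $v_{\rm LP}$ has slope $\lambda$ on an interval of length 2, whose midpoint is an integer in $[1,3n/2]$. At this midpoint, every solution has block excess at least $1/n$ or residual $\pm1$, so $v-v_{\rm LP}\ge1/n$. Different items have different midpoints. Summing over the items gives
$$
\max_{s\in\mathbb Z}\mathbb E[v(s)-v_{\rm LP}(s)]\ge \frac1{24n}.
$$

Next let all $W_j$ equal $1$. For integer $s$ we have $v(s+\frac12)=\frac12+\min\{v(s),v(s+1)\}$. At $s=n/2$, the difference $v(s+1)-v(s)$ is a median of the costs, clipped to $[-1,1]$, and it tends to zero in mean. Hence $V(s+\frac12)-\frac12(V(s)+V(s+1))\to\frac12$. Random costs therefore do not convexify this model on $\mathbb R$.

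### 2.3. Admissible recourse matrices

Parts (a)–(d) of Assumption 1 remain valid when $M$ is increased. The next lemma gives two ways of verifying (d).

**Lemma 2.** *Assume (a) and (e). Then (d) holds, with $C$ in place of $M$, in the following cases.*

1. *$G=\mathbb Z^m$, each vector in some set $\mathcal D$ equals $d_j$ for at least $n/M$ blocks $j\in J$, and each unit vector $e_i$ is a sum of at most $M$ vectors from $\pm\mathcal D$.*
2. *$G=\mathbb R^m$, $J$ contains all blocks, and the $d_j$ are drawn independently, with every one-dimensional orthogonal projection having density at most $M$. Here the conclusion holds for $R=\exp(n^{1/5})$ with probability at least $1-e^{-n/10}$.*

*Proof.* In the first case, $|\theta_i|=\langle\theta^\top e_i\rangle\le M\max_{d\in\mathcal D}\langle\theta^\top d\rangle$ for every $i$, which gives the claim.

In the second case, fix $\theta\ne0$ and put $\alpha:=\min\{|\theta|,1\}/(24M^2)$. Since $|d_j|\le2M$,
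$$
\mathbb P\{\langle\theta^\top d_j\rangle\le\alpha\}\le M(4M|\theta|+2)\,2\alpha/|\theta|\le\tfrac12 .
$$
Thus, except with probability $e^{-n/8}$, at least $n/4$ blocks have $\langle\theta^\top d_j\rangle>\alpha$. Take a union bound over a $1/n$-net of $\{\theta\in\Theta(R):|\theta|\ge1/(4M)\}$ with at most $\exp(Cn^{1/5})$ points. Passing to a neighbouring point loses at most $2M/n\le\alpha/2$. For $|\theta|\le1/(4M)$ we have $\langle\theta^\top d_j\rangle=|\theta^\top d_j|$, so the bound extends by homogeneity. ∎

## 3. Properties of the value function approximation error

We compare $v$ with a regularized LP-relaxation $\tilde v$, whose curvature is of order $1/n$ in each row with an interior price. The error $v-\tilde v$ is small, but it can outweigh this curvature in individual scenarios. We show that its *expectation* varies too slowly to do so. The reason is that blocks whose choice is insensitive to small price changes act on the other blocks as a dispersed random right-hand side. This section uses only $R\ge n$.

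### 3.1. Regularization

Fix $L$ with $\log n\le L\le n^{1/5}$. Put $k:=C_0L$ and $\rho:=k/n$, where $C_0$ is a sufficiently large power of $M$.

Let $\Lambda^+$ be $\Lambda$ with each side extended by $1/(8M^3)$ at both ends. Differences of net costs are $2M$-Lipschitz in $\lambda$. Hence (c) holds on $\Lambda^+$ for intervals $I\subseteq[-\frac1{2M},\frac1{2M}]$, with separation $\frac1{2M}$ from the other options.

The *margin* $\Delta_j(\lambda)$ is the difference between the two smallest net costs of block $j$. Let $J(\lambda)$ consist of those $j\in J$ for which the net costs of $a_j^0$ and $a_j^1$ differ by at most $\rho/2$, while all other net costs exceed both by at least $2\rho$.

**Lemma 3.** *There is an event $\Omega$, determined by $q$, with $\mathbb P(\Omega)\ge1-e^{-L}$, on which every $\lambda\in\Lambda^+$ satisfies*
$$
\#\{j:\Delta_j(\lambda)\le\alpha\}\le Cn\alpha,\qquad \alpha\ge\rho, \tag{3}
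$$
$$
\sum_{j\in J(\lambda)}\langle\theta^\top d_j\rangle^2\ge ck\min\{|\theta|^2,1\},\qquad\theta\in\Theta(n). \tag{4}
$$
*Here $C$ and $c$ do not depend on $C_0$.*

*Proof.* Choose $n^{-3}$-nets of $\Lambda^+$ and of $\{\theta\in\Theta(n):|\theta|\ge1/(4M)\}$. Restrict $\alpha$ to the values $2^i\rho\le4$, $i\ge0$, since (3) is trivial for $\alpha\ge1$. This leaves at most $n^{10m}$ combinations.

By (b), the count in (3) has mean at most $M+M^3n\alpha$. By Chernoff's bound, it exceeds $Cn\alpha$ with probability at most $e^{-k}$.

For (4), define $J'(\lambda)$ like $J(\lambda)$, with $\rho/4$ and $3\rho$ in place of $\rho/2$ and $2\rho$. By (c), the blocks in $J$ belong to $J'(\lambda)$ independently, each with probability at least $c\rho$. By (d) and Chernoff's bound, (4) holds for $J'(\lambda)$ at a given pair of net points, except with probability $e^{-ck}$.

Let $\Omega$ be the event that all these estimates hold. For large $C_0$, a union bound gives $\mathbb P(\Omega)\ge1-e^{-L}$. Margins are $2M$-Lipschitz, $J'(\lambda')\subseteq J(\lambda)$ if $|\lambda-\lambda'|\le n^{-3}$, and the sum in (4) is $2Mn$-Lipschitz in $\theta$. So the estimates extend from the nets. Small $\theta$ are covered by homogeneity, as in Lemma 2. ∎

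We smooth the dual problem by a quadratic term. With $\omega$ ranging over probability vectors on $A_j$, define
$$
\tilde\varphi_j(\lambda):=\max_\omega\Big\{-\sum_a\omega_ar_j(a,\lambda)+\frac\rho2(1-|\omega|^2)\Big\},\qquad\Phi:=\sum_j\tilde\varphi_j .
$$
For a box $B\subseteq\Lambda^+$, possibly degenerate, let $p_B$ and $v_B$ be defined as in (1) with $B$ in place of $\Lambda$. Put
$$
\tilde v_B(s):=\max_{\lambda\in B}\{\lambda^\top s-\Phi(\lambda)\}.
$$
A point $\lambda\in B$ is a maximizer if and only if $s-\nabla\Phi(\lambda)$ lies in the normal cone $N_B(\lambda)$. We omit the subscript when $B=\Lambda$.

**Lemma 4.** *On $\Omega$, for $\lambda,\lambda'\in\Lambda^+$ we have $0\le\Phi(\lambda)-\sum_j\varphi_j(\lambda)\le Ck\rho$ and*
$$
(\nabla\Phi(\lambda)-\nabla\Phi(\lambda'))^\top(\lambda-\lambda')\ge cn|\lambda-\lambda'|^2. \tag{5}
$$
*The maximizer $\lambda_B(s)$ is unique and $(C/n)$-Lipschitz in $s$. Moreover,*
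$$
(\lambda_B(s)-\lambda_B(s'))^\top(s-s')\ge\frac cn\sum_{i}(s_i-s_i')^2, \tag{6}
$$
*where the sum is over the rows in which both maximizers lie strictly between the bounds of $B$.*

*Proof.* The optimal $\omega$ is the projection of $-r_j(\cdot,\lambda)/\rho$ onto the simplex. It uses only options whose net cost is less than $\rho$ above the minimum. Hence $0\le\tilde\varphi_j-\varphi_j\le\rho/2$, and $\nabla\tilde\varphi_j=\sum_a\omega_aa$ is $(M^3/\rho)$-Lipschitz. If $\Delta_j(\lambda)>\rho$, then $\tilde\varphi_j=\varphi_j$ is affine near $\lambda$.

If $j\in J(\lambda)$, only $a_j^0$ and $a_j^1$ are used near $\lambda$. The weight of $a_j^1$ at $\lambda$ is
$$
\frac12-\frac{r_j(a_j^1,\lambda)-r_j(a_j^0,\lambda)}{2\rho}\in\Big[\frac14,\frac34\Big],
$$
and $\nabla^2\tilde\varphi_j(\lambda)=d_jd_j^\top/(2\rho)$.

Now (3) gives the first claim. Together with (4) for small $\theta$, it gives $cnI\preceq\nabla^2\Phi\preceq CnI$ almost everywhere on $\Lambda^+$. This proves (5) and shows that $\nabla\Phi$ is $Cn$-Lipschitz on $\Lambda^+$.

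For maximizers $\lambda,\lambda'$ at $s,s'$, monotonicity of the normal cone yields
$$
(\lambda-\lambda')^\top(s-s')\ge cn|\lambda-\lambda'|^2\ge\frac cn|\nabla\Phi(\lambda)-\nabla\Phi(\lambda')|^2.
$$
The remaining claims follow, because $\partial_i\Phi(\lambda)=s_i$ whenever $\lambda_i$ lies strictly between its bounds. ∎

We write $g:=v-\tilde v$ and $\Gamma:=\mathbb E[g]$. For every $q$, the function $\tilde v$ is convex and $g$ is $2M$-Lipschitz. Moreover, $0\le g\le4M^3+k/2\le n$ by Lemma 1. These facts remain true if blocks are deleted.

### 3.2. Uniform upper bound

We round the regularized solution using blocks of small margin. This idea is taken from Dyer and Frieze [4], and the use of Fourier analysis for it from Borst et al. [3].

**Lemma 5.** *There is a number $\eta=CL^2/n\ge\rho$ such that, on $\Omega$, for every box $B\subseteq\Lambda$ and every $s\in G$,*
$$
0\le v_B(s)-\tilde v_B(s)\le\eta .
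$$
*At $\lambda=\lambda_B(s)$, every optimal solution of $v_B(s)$ has total excess at most $\eta$. In particular, it selects the option of least net cost in each block with $\Delta_j(\lambda)>\eta$, and $|\sum_ja_j-\nabla\Phi(\lambda)|\le CL^2$.*

*Proof.* The lower bound follows from (2). The statements on optimal solutions follow from the upper bound, (2) and (3).

To prove the upper bound, round the first $m_1$ coordinates of $s-\nabla\Phi(\lambda)$ towards zero. This gives a vector $t\in N_B(\lambda)\cap G$. Put $z:=s-t\in G$.

Draw the options independently according to their optimal weights $\omega$ at $\lambda$, and let $Y$ be their sum. Then $Y\in G$ and $|\mathbb E[Y]-z|\le\sqrt m$. At most $Ck$ summands are random, and every outcome has block excess at most $Ck\rho$.

Let $\psi(\theta):=\mathbb E\exp(2\pi\mathrm i\,\theta^\top(Y-z))$. The identity
$$
|1-\omega+\omega e^{2\pi\mathrm i\alpha}|^2=1-4\omega(1-\omega)\sin^2(\pi\alpha) \tag{7}
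$$
and (4) give $|\psi(\theta)|\le\exp(-ck\min\{|\theta|^2,1\})$ on $\Theta(n)$. Denote integer and real coordinates by one and two primes, respectively. Fourier inversion gives
$$
\mathbb E\big[\mathbf 1_{\{Y'=z'\}}e^{-\pi|Y''-z''|^2/\rho^2}\big]=\rho^{m_2}\int_{\Theta(\infty)}e^{-\pi\rho^2|\theta''|^2}\operatorname{Re}\psi(\theta)\,d\theta. \tag{8}
$$

For $|\theta|\le k^{-2/5}$, expanding each factor of $\psi$ gives
$$
\log\psi(\theta)=2\pi\mathrm i\,\theta^\top(\mathbb E[Y]-z)-2\pi^2\operatorname{Var}(\theta^\top Y)+O(Ck|\theta|^3).
$$
The constants so far do not depend on $C_0$. For large $C_0$, the imaginary part has absolute value at most 1, so $\operatorname{Re}\psi\ge|\psi|/2$ on this ball. Also $|\psi|\ge1/2$ when $\|\theta\|_\infty\le1/k$. The ball therefore contributes at least $k^{-m}/4$ to the integral in (8).

The regions $k^{-2/5}<|\theta|\le1$, the rest of $\Theta(n)$, and the complement of $\Theta(n)$ contribute in absolute value at most
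$$
2^me^{-ck^{1/5}}+(2n)^me^{-ck}+mn^me^{-\pi k^2}\le k^{-m}/8,
$$
since $k\ge C_0\log n$. Thus (8) is at least $n^{-m}/8$, and some outcome satisfies $|Y-z|\le C\rho\sqrt{\log n}$.

Since $p_B(t)=\lambda^\top t$, this outcome has penalty excess at most $C\rho\sqrt{\log n}$. By (2) and Lemma 4, its cost is at most $\tilde v_B(s)+Ck\rho$. ∎

### 3.3. Smoothness of the expected error

For the rest of Section 3, let
$$
L:=n^{0.18},\qquad\theta_0:=n^{-0.2},\qquad w:=n^{0.39}.
$$
The *window* of $s\in\mathbb R^m$ is $\{y\in G:\|y-s\|_\infty\le w\}$. Integrals over $G$ use counting measure in the integer coordinates. We write $\mathcal F$ for the Fourier transform. We need a kernel of de la Vallée Poussin type.

**Lemma 6.** *There is a smooth kernel $K(s)=\prod_iK_1(s_i)$ with the following properties.*

1. *$\mathcal FK$ takes values in $[0,1]$, equals $1$ on $[-\theta_0,\theta_0]^m$, and is supported in $(-\frac12,\frac12)^m$.*
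2. *For all $s\in\mathbb R^m$, we have $\int_G|K(s-y)|\,dy\le3$ and $\int_G|\partial_i\partial_{i'}K(s-y)|\,dy\le C\theta_0^2$.*
3. *Outside the window of $s$, both integrals are at most $e^{-L}$, even with an additional factor $1+|s-y|$ in the integrand.*

*Proof.* Let $\beta:=m\theta_0$, $N:=\lceil3L\rceil$ and $D_\beta(t):=\sin(2\pi\beta t)/(\pi t)$. Define
$$
K_1(t):=\frac{D_{\beta+2\theta_0}(t)D_\beta(t)}{2\beta}\,\chi(t),\qquad\chi(t):=\Big(\frac{\sin(2\pi\theta_0t/N)}{2\pi\theta_0t/N}\Big)^N.
$$
Its transform is the indicator of $[-\beta-2\theta_0,\beta+2\theta_0]$ convolved with a probability density on $[-\beta-\theta_0,\beta+\theta_0]$. This proves the first property.

By Parseval's identity, every translate of $D_\beta$ has squared norm $2\beta$, on $\mathbb R$ and on $\mathbb Z$. By Cauchy–Schwarz, every translate of $K_1$ has $L^1$-norm at most $\sqrt{1+2/m}\le1+1/m$ on both groups. Each derivative multiplies the $L^2$-bound of a factor $D$, or the supremum bound of $\chi$, by at most $C\theta_0$. This proves the second property.

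For $|t|\ge w$, the function $\chi$ and its first two derivatives are bounded by $C(w/(e|t|))^{N-2}$. The weighted one-dimensional tails are therefore at most $e^{-2L}$. Applying this to the largest coordinate of $s-y$ proves the third property. ∎

For bounded $f$ on $G$, put $(K*f)(s):=\int_GK(s-y)f(y)\,dy$, $s\in\mathbb R^m$. By Poisson summation, the transform of $K$ on $G$ equals $\mathcal FK$ on $\Theta(\infty)$. For the same reason, $K*f$ does not depend on $s_i$ if $f$ does not depend on $y_i$.

**Lemma 7.** *For every box $B\subseteq\Lambda^+$ and $s\in\mathbb R^m$, there is a deterministic $\lambda^\circ\in B$ such that*
$$
\mathbb P\big(\Omega\cap\{|\lambda_B(s)-\lambda^\circ|>n^{-1/3}\}\big)\le e^{-L}.
$$

*Proof.* For any fixed $\lambda^\circ$, Hoeffding's inequality gives
$$
\mathbb P\{|\nabla\Phi(\lambda^\circ)-\mathbb E\nabla\Phi(\lambda^\circ)|>n^{0.6}\}\le e^{-L}. \tag{9}
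$$
Let $\lambda^\circ$ maximize $\lambda^\top s-\mathbb E\Phi(\lambda)$ over $B$. On $\Omega$, the optimality conditions give $\lambda^\circ=\lambda_B(s+\nabla\Phi(\lambda^\circ)-\mathbb E\nabla\Phi(\lambda^\circ))$. Now apply Lemma 4. ∎

Given such a $\lambda^\circ$, let $U$ be the open ball of radius $n^{-1/4}$ around it. For $j\in J$ and $\sigma\in\{0,1\}$, let $E_j^\sigma$ be the event that $a_j^\sigma$ has least net cost at $\lambda^\circ$, with margin at least $1/(4M)$. By (c), $\mathbb P(E_j^\sigma)\ge c$. On $E_j^\sigma$,
$$
\Delta_j(\lambda)>\eta\quad\text{and}\quad\tilde\varphi_j(\lambda)=\lambda^\top a_j^\sigma-q_j(a_j^\sigma),\qquad\lambda\in U. \tag{10}
$$
These blocks supply the random right-hand side in the next proof.

**Lemma 8.** *For all $s\in G$, we have $|\Gamma(s)-(K*\Gamma)(s)|\le C/R+e^{-L/2}$.*

*Proof.* We may replace $R$ by $\min\{R,e^L\}$. Take $\lambda^\circ$ from Lemma 7 for $\Lambda$ and $s$. Let $J_*$ be the set of $j\in J$ for which one of the events $E_j^\sigma$ occurs, say $E_j^{\sigma_j}$, and put
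$$
S:=\sum_{j\in J_*}a_j^{\sigma_j}.
$$
Let $\mathcal A$ be the $\sigma$-field generated by $J_*$ and the costs of the blocks outside $J_*$. Given $\mathcal A$, the $\sigma_j$ are independent and take each value with probability at least $c$. Let $g_*=v_*-\tilde v_*$ be the error of the model without the blocks in $J_*$, with the same $\rho$. It is $\mathcal A$-measurable.

Suppose that $\Omega$ occurs and $|\lambda(s)-\lambda^\circ|\le n^{-1/3}$. For $y$ in the window of $s$, we then have $\lambda(y)\in U$. By Lemma 5 and (10),
$$
v(y)=\sum_{j\in J_*}q_j(a_j^{\sigma_j})+v_*(y-S).
$$
The same identity holds for $\tilde v$ and $\tilde v_*$. Indeed, by (10) the corresponding concave objectives agree on $U$, and a local maximum of a concave function is global. Hence $g(y)=g_*(y-S)$ throughout the window. The excluded event has probability at most $2e^{-L}$, so Lemma 6 gives
$$
\big|(\Gamma-K*\Gamma)(s)-\mathbb E[(g_*-K*g_*)(s-S)]\big|\le17ne^{-L}. \tag{11}
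$$

Let $\mathcal J$ be the probability density on $G$ proportional to
$$
\mathbf 1_{\{y'=0\}}\prod_{i>m_1}\big(\sin(\pi Ry_i/2)/y_i\big)^4 .
$$
The transform of this Jackson kernel is supported in $\Theta(R)$, and its first absolute moment is at most $C/R$. Since $g_*$ is Lipschitz, replacing it by $\mathcal J*g_*$ in (11) costs at most $C/R$. After this replacement, the conditional expectation given $\mathcal A$ is
$$
\int_Gg_*(s-y)\nu(y)\,dy,\qquad\nu:=\operatorname{law}(S\mid\mathcal A)*(\mathcal J-K*\mathcal J).
$$

Let $\psi_S$ be the conditional characteristic function of $S$. Independence of the blocks, (7) and (d) give
$$
\mathbb E|\psi_S(\theta)|\le\prod_{j\in J}\big(1-c\langle\theta^\top d_j\rangle^2\big)\le e^{-cn^{0.6}},\qquad\theta\in\Theta(R),\ |\theta|\ge\theta_0.
$$
The transform of $\nu$ vanishes outside this set, and on it has modulus at most $|\psi_S|$. Thus $\mathbb E\|\nu\|_\infty\le(2e^L)^me^{-cn^{0.6}}$. Also $\int_G|y||\nu(y)|\,dy\le n^2$, by $|S|\le Mn$ and Lemma 6. Splitting the integral at $|y|=e^L$ yields
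$$
\mathbb E\|\nu\|_1\le(6e^{2L})^me^{-cn^{0.6}}+n^2e^{-L}\le2n^2e^{-L}.
$$
Since $0\le g_*\le n$, the result follows from (11). ∎

### 3.4. Rows with extreme prices

The curvature of $\tilde v$ in row $i$ vanishes when the price of that row equals $l_i$ or $u_i$. For a uniform error bound, we must show that the variation of the error vanishes with it.

Let $B_i$ be $\Lambda$ with only its $i$th side extended as in $\Lambda^+$. On $\Omega$, let $\mu_i(s)$ be the $i$th coordinate of $\lambda_{B_i}(s)$. Maximizing over the other coordinates leaves a strictly concave function of the $i$th price. Hence $\lambda_i(s)$ is the point of $[l_i,u_i]$ nearest to $\mu_i(s)$. Put $\delta:=n^{-0.605}$ and
$$
\pi_i(s):=\mathbb P(\Omega\cap\{l_i<\mu_i(s)<u_i\}),\qquad F_i(s):=\Omega\cap\{l_i-\delta<\mu_i(s)<u_i+\delta\}.
$$

**Lemma 9.** *On $\Omega\setminus F_i(s)$, we have $|\partial_i\partial_{i'}(K*g)(s)|\le ne^{-L}$ for every $i'$.*

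*Proof.* Suppose that $\mu_i(s)\ge u_i+\delta$; the other case is symmetric. Let $B:=\{\lambda\in\Lambda:\lambda_i=u_i\}$, and let $y$ be in the window of $s$. Since $Cw/n\le\delta/2$, we have $\mu_i(y)\ge u_i+\delta/2$. Thus $\lambda:=\lambda(y)$ equals $\lambda_B(y)$, and $\tilde v(y)=\tilde v_B(y)$.

Put $t:=y-\nabla\Phi(\lambda)$ and $\lambda':=\lambda_{B_i}(y)$. Optimality of $\lambda'$ and (5) give $t^\top(\lambda'-\lambda)\ge cn|\lambda'-\lambda|^2$. By optimality of $\lambda$, every coordinate other than $i$ contributes non-positively to the left-hand side. It follows that $t_i\ge cn\delta$.

This exceeds the bound $CL^2$ in Lemma 5. An optimal solution of $v_B(y)$ therefore has a positive residual in row $i$, and for such residuals $p=p_B$. As $p\ge p_B$ everywhere, we obtain $v(y)=v_B(y)$.

So $g$ agrees on the window with $v_B-\tilde v_B$, which lies in $[0,\eta]$ on $G$ and does not depend on $y_i$. The tail bound in Lemma 6 completes the proof. ∎

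**Lemma 10.** *For all $s\in\mathbb R^m$ and all $i$, we have $\mathbb P(F_i(s))\le7\pi_i(s)+14e^{-L}$.*

*Proof.* We bound the probability of $F:=\Omega\cap\{u_i\le\mu_i(s)<u_i+\delta\}$ by slightly changing the cost distribution. Take $\lambda^\circ$ from Lemma 7 for $B_i$ and $s$, with the corresponding events $E_j^\sigma$.

By (d), $H:=\sum_{j\in J}d_jd_j^\top\succeq(n/M)I$. Put $\tau_j:=n^{0.4}d_j^\top H^{-1}e_i$. Then $|\tau_j|\le Cn^{-0.6}$ and $\sum_j\tau_jd_j=n^{0.4}e_i$.

Construct $q'$ from $q$ independently across blocks. If $\tau_j>0$ and $E_j^0$ occurs, then with probability $\tau_j/\mathbb P(E_j^0)$ redraw $q_j$ from its distribution conditional on $E_j^1$. If $\tau_j<0$, do the same with $|\tau_j|$ and the two events exchanged. Leave all other costs unchanged.

The law of $q_j'$ has density $1+\xi_j$ with respect to that of $q_j$, where $|\xi_j|\le Cn^{-0.6}$ and $\mathbb E\xi_j=0$. Under the law $\mathbb P'$ of $q'$, the sum $\sum_j\xi_j$ has mean $\sum_j\mathbb E\xi_j^2\le Cn^{-0.2}$. By Hoeffding's inequality, it exceeds 1 with probability at most $e^{-cn^{0.2}}$. The likelihood ratio is at most $\exp(\sum_j\xi_j)$, so
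$$
\mathbb P'(A)\le3\,\mathbb P(A)+e^{-L}\quad\text{for every event }A. \tag{12}
$$

Let $D$ be the sum of $\operatorname{sign}(\tau_j)d_j$ over the redrawn blocks. Its mean is $n^{0.4}e_i$, and its coordinates have variance at most $Cn^{0.4}$. By Bernstein's inequality, Lemma 7 and (12), the following hold on $F$, apart from a set of probability at most $6e^{-L}$:
$$
|D-n^{0.4}e_i|\le n^{0.3},\qquad|\lambda_{B_i}(s)-\lambda^\circ|\le n^{-1/3},\qquad q'\in\Omega.
$$
Then $\lambda_{B_i}(s-D)\in U$. By (10), redrawing changes $\Phi$ on $U$ by $\lambda^\top D$ plus a constant. Hence the price under $q'$ is $\mu_i'(s)=\mu_i(s-D)$.

Both $\mu_i(s)$ and $\mu_i(s-n^{0.4}e_i)$ are within $Cn^{-0.6}$ of $u_i$, so they lie strictly between the bounds of $B_i$. By (6) and the Lipschitz bound,
$$
l_i<u_i-Cn^{-0.6}\le\mu_i(s-D)\le u_i+\delta-cn^{-0.6}+Cn^{-0.7}<u_i.
$$
Applying (12) gives $\mathbb P(F)\le3\pi_i(s)+7e^{-L}$. The same argument applies at $l_i$. Adding both bounds to $\pi_i(s)$ proves the lemma. ∎

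## 4. Error bounds

The uniform upper bound already gives a guarantee for the LP-relaxation with a fixed matrix. By Example 1, its order in $n$ is optimal up to the logarithmic factor.

**Theorem 1.** *Suppose that Assumption 1 holds and $h-Tx\in G$ almost surely. Then*
$$
0\le Q(x)-Q_{\rm LP}(x)\le C\log^2n/n .
$$

*Proof.* Take $L=\log n$, and note that $\tilde v\le v_{\rm LP}\le v$. Use Lemma 5 on $\Omega$ and Lemma 1 on its complement. Then average over $\zeta$. ∎

To go below order $1/n$, we return to $L=n^{0.18}$ and define
$$
\Psi(s):=\mathbb E[\tilde v(s)]+(K*\Gamma)(s)+n^2e^{-L}|s|^2,\qquad\mathcal C:=[-n^2,n^2]^m.
$$
Since $V=\mathbb E[\tilde v]+\Gamma$, Lemma 8 gives
$$
|V-\Psi|\le\varepsilon:=C/R+2e^{-L/2}\quad\text{on }G\cap\mathcal C. \tag{13}
$$

**Lemma 11.** *The function $\Psi$ is convex on $\mathbb R^m$. If all $\pi_i\ge1/2$ on the unit ball around $s$, then there is a vector $\lambda^*$ such that*
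$$
\Psi(y)\ge\Psi(s)+(\lambda^*)^\top(y-s)+c/n\qquad\text{whenever }|y-s|\ge1.
$$

*Proof.* Fix a unit vector $z$. On $\Omega$, Lemmas 5 and 6 bound every second derivative of $K*g$ by $C\theta_0^2\eta\le Cn^{-1.04}$. By Lemma 9, the entry $(i,i')$ of its Hessian at $s$ is at most $ne^{-L}$ in absolute value unless both $F_i(s)$ and $F_{i'}(s)$ occur. Off $\Omega$ we use $0\le g\le n$. Cauchy–Schwarz and Lemma 10 give
$$
|z^\top\nabla^2(K*\Gamma)(s)z|\le Cn^{-1.04}\sum_iz_i^2\pi_i(s)+n^2e^{-L}. \tag{14}
$$

The function $\mathbb E[\mathbf 1_\Omega\tilde v]$ has the Lipschitz gradient $\mathbb E[\mathbf 1_\Omega\lambda(s)]$. By (6), continuity of $\lambda(\cdot)$ and Fatou's lemma,
$$
\liminf_{\alpha\downarrow0}\frac1\alpha\,z^\top\mathbb E\big[\mathbf 1_\Omega(\lambda(s+\alpha z)-\lambda(s))\big]\ge\frac cn\sum_iz_i^2\pi_i(s).
$$
This is more than twice the first term on the right of (14). The quadratic term of $\Psi$ covers the second term.

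Thus, along every line, $\Psi-\mathbb E[\mathbf 1_{\Omega^c}\tilde v]$ has a Lipschitz derivative that increases at rate at least $(c/n)\sum_iz_i^2\pi_i$. The remaining function $\mathbb E[\mathbf 1_{\Omega^c}\tilde v]$ is convex. Both claims follow by integrating along lines. ∎

We can now state the first main result.

**Theorem 2.** *Suppose that Assumption 1 holds and that, for every $x\in X$, we have $Tx\in G$ almost surely. Then, for any integrable right-hand side $h$,*
$$
0\le Q(x)-\hat Q(x)\le\frac CR+\exp(-n^{1/6}),\qquad x\in X.
$$
*If $G=\mathbb Z^m$, the first term is absent.*

*Proof.* We first show that
$$
\mathbb E[V(Z)]\ge V(s)-2\varepsilon \tag{15}
$$
for every finitely supported $Z$ in $G$ with mean $s\in G$. If $Z$ takes values in $\mathcal C$, this follows from (13) and Lemma 11.

In general, let $\Pi$ be the coordinatewise projection onto $\mathcal C$; it maps $G$ into $G$. All sums $\sum_ja_j$ lie in $\mathcal C$, so
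$$
V(y)=V(\Pi y)+p(y-\Pi y),\qquad V(y+t)\le V(y)+p(t). \tag{16}
$$
With $z:=\mathbb E[\Pi Z]$, Jensen's inequality gives $\mathbb E[V(Z)]\ge\mathbb E[V(\Pi Z)]+p(s-z)$.

Now modify $\Pi Z$ as follows. If $(\Pi s)_i>z_i$, replace its $i$th coordinate by $n^2$ with a suitable probability. If $(\Pi s)_i<z_i$, use $-n^2$ instead. This produces $Z'$ in $G\cap\mathcal C$ with mean $\Pi s$. The change in each coordinate has a fixed sign, so (16) gives $\mathbb E[V(Z')]\le\mathbb E[V(\Pi Z)]+p(\Pi s-z)$. Since $p(s-z)=p(s-\Pi s)+p(\Pi s-z)$, we obtain
$$
\mathbb E[V(Z)]\ge\mathbb E[V(Z')]+p(s-\Pi s)\ge V(\Pi s)-2\varepsilon+p(s-\Pi s).
$$
This is (15).

Next we extend (15) to the coset $h+G$. Write $p_i$ for the penalty in an integer row $i$, and let $\alpha$ be the fractional part of $h_i$. For $t\in\mathbb Z$,
$$
p_i(t+\alpha)=\min\{u_i\alpha+p_i(t),\ l_i(\alpha-1)+p_i(t+1)\}.
$$
The shift by $\alpha$ is therefore equivalent to adding a deterministic block with options $0$ and $-e_i$. The enlarged model has $n+m_1\le R$ blocks and satisfies (a)–(d) with $2M$ in place of $M$. For large $\kappa$, the preceding results apply to it. Hence (15) holds on $h+G$, with $2\varepsilon$ replaced by $C/R+\exp(-n^{1/6})$.

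Finally, let $Z$ be finitely supported in $X$ with mean $x\in X$. Given $\zeta$, apply this inequality to $h-TZ$. Averaging over $\zeta$ and taking the infimum over $Z$ proves the theorem. ∎

Theorem 2 allows $h$ to be deterministic, discrete or fully dependent. Combined with Lemma 2, it has two consequences for binary recourse with costs satisfying (b) and (c).

- If the columns are integer and the frequently occurring ones generate $\mathbb Z^m$ as in Lemma 2(1), the error on integer tenders is at most $\exp(-n^{1/6})$.
- If real columns are drawn as in Lemma 2(2) and then fixed, then with probability at least $1-e^{-n/10}$ the error is at most $2\exp(-n^{1/6})$, with no restriction on the tenders.

For integer data, the error vanishes wherever the clearing price is interior. Let $\bar s(\lambda)$ be the expected sum of the options of least net cost at $\lambda$, with ties broken by a fixed rule. Define the *central range*
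$$
\mathcal S:=\{s\in\mathbb Z^m:\ |s-\bar s(\lambda)|\le\sqrt n\text{ for some }\lambda\in\Lambda\text{ with }\operatorname{dist}(\lambda,\partial\Lambda)\ge n^{-1/4}\}.
$$
The second main result also permits much larger penalties, which need not be convex.

**Theorem 3.** *Suppose that Assumption 1 holds with $G=\mathbb Z^m$. Let $p':\mathbb Z^m\to\mathbb R$ satisfy $p(t)\le p'(t)\le\exp(n^{1/6})|t|$; for example, $p'=p$. Let $V'$ be the expected value function, given $\zeta$, with penalty $p'$. Then for every $s\in\mathcal S$ there is a $\lambda^*\in\Lambda$ such that*
$$
V'(y)\ge V'(s)+(\lambda^*)^\top(y-s)\qquad\text{for all }y\in\mathbb Z^m.
$$
*Thus, on $\mathcal S$, the function $V'$ equals its convex envelope over $\mathbb Z^m$. The set $\mathcal S$ contains all integer points of a ball of radius $cn$.*

*Proof.* Only blocks with margin at most $\rho$ are affected by the regularization. So (b) gives
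$$
|\mathbb E\nabla\Phi(\lambda)-\bar s(\lambda)|\le CL. \tag{17}
$$
Let $\lambda^\circ$ be a price associated with $s\in\mathcal S$. By (9) and (17), with probability at least $1-2e^{-L}$, the event $\Omega$ occurs and $|\nabla\Phi(\lambda^\circ)-s|\le2n^{0.6}$. Since $\lambda^\circ=\lambda(\nabla\Phi(\lambda^\circ))$, we then have
$$
|\lambda(y)-\lambda^\circ|\le n^{-1/3}\qquad\text{for all real }y\text{ with }|y-s|\le1. \tag{18}
$$
Hence all $\pi_i\ge1/2$ on this ball. Because $R=\infty$, Lemma 11 and (13) give
$$
V(y)\ge V(s)+(\lambda^*)^\top(y-s)+c/n \tag{19}
$$
for all integer $y\in\mathcal C\setminus\{s\}$.

The point $s$ is interior to $\mathcal C$. Taking $y=s\pm e_i$ and using (16) shows that $\lambda^*\in\Lambda$. Therefore $p(y-\Pi y)\ge(\lambda^*)^\top(y-\Pi y)$, and (16) extends (19) to all $y\in\mathbb Z^m\setminus\{s\}$.

When $\Omega$ and (18) hold, a non-zero integer residual has penalty excess at least $n^{-1/4}-n^{-1/3}>\eta$ at $\lambda(s)$. By Lemma 5, an optimal solution of $v(s)$ then has residual zero, so its cost is the same under $p'$. In all other cases its residual has norm at most $3Mn$. Consequently,
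$$
V'(s)-V(s)\le2e^{-L}\cdot3Mn\big(\exp(n^{1/6})+M\big),
$$
which is smaller than the term $c/n$ in (19). Since $V'\ge V$ everywhere, the claimed inequality follows.

For the last statement, $\mathbb E\Phi$ is strongly convex on $\Lambda$ with modulus $cn$, by (5). Let $\lambda^c$ be the centre of $\Lambda$. If $|s-\mathbb E\nabla\Phi(\lambda^c)|\le cn$ for a sufficiently small $c$, then the maximizer $\lambda^\circ$ of $\lambda^\top s-\mathbb E\Phi(\lambda)$ over $\Lambda$ lies within $1/(4M)$ of $\lambda^c$. It is thus at distance at least $1/(4M)$ from $\partial\Lambda$, and $s=\mathbb E\nabla\Phi(\lambda^\circ)$. By (17), every such integer $s$ belongs to $\mathcal S$. ∎

In Theorem 3 the box $\Lambda$ need not describe the actual penalties. It can be a small box around the clearing price, so the costs have to be dispersed only near that price. The theorem therefore covers bounded costs combined with very large penalties.

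It also shows that the expected value function has a tight, globally valid linear cut at every point of $\mathcal S$. Example 1 shows that individual scenarios can lack such cuts. The effect is analogous to the eventual log-concavity of high convolution powers, studied by Odlyzko and Richmond [9], with convolution replaced by a random infimal convolution.

## 5. Conclusion

In MIR models with many independent blocks and few linking constraints, dispersed costs can replace a dispersed right-hand side as the source of convexity. Under Assumption 1, the remaining non-convexity on tenders in $G$ is at most $C/R+\exp(-n^{1/6})$ for every distribution of $h$. For integer data it is zero on the central range. This answers the question of [11] on deterministic and fully dependent right-hand sides for this class of models. It does not answer it for an arbitrary recourse matrix of fixed size.

Theorems 2 and 3 are structural results. We have not optimized the exponents, and $\kappa$ is far too large to give useful numerical thresholds. We also give no efficient method for evaluating $\hat Q$ beyond the accuracy of the LP-relaxation. Future work could address these two points, and could allow the number of linking constraints to be proportional to the number of blocks.
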